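# A policy gradient approach for exponential utility: a sharp threshold and the optimal sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free estimation and optimization of exponential utility in Markov decision processes (MDPs) with arbitrarily many states, from on-policy as well as off-policy data. For MDPs that mix at rate $\kappa$, we show that polynomially many episodes suffice if and only if the risk parameter satisfies $|\lambda|<\kappa$. Below this threshold, and under Doeblin's condition, we determine the sample complexity up to logarithmic factors. Estimating the long-run utility to accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-p^*})$ transitions, and so does finding an $\epsilon$-stationary policy from off-policy data. The exponent $p^*$ solves an explicit equation involving a two-state chain. It exceeds $2$ for every $\lambda\neq0$, even on-policy, and it diverges at the threshold. The optimal estimator is computed by a small convex program.

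## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that accounts for its fluctuations. The classical criterion is the exponential utility $\lambda^{-1}\log\mathbb E[e^{\lambda R}]$ of the return $R$ (Howard and Matheson, 1972). It is hard to learn from samples. The expectation is dominated by episodes whose probability is exponentially small in the horizon, so a sample average needs exponentially many episodes, even for independent rewards.

Policy gradient methods are attractive in large problems because they need neither a model nor a table of values. Vijayan and Prashanth (2023) gave a policy gradient template for any smooth risk measure that can be estimated from $n$ episodes with mean-square error $O(1/n)$. They applied it to the mean-variance approximation of exponential utility, and pointed to exponential utility itself as an unsolved case.

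In this paper, we determine when this case can be solved efficiently, and at what cost. Our algorithms use only rewards, importance ratios and policy scores. Their guarantees do not depend on the number of states.

Our contributions are as follows. First, we show that the mixing rate is the exact boundary between polynomial and exponential sample complexity. Second, under Doeblin's condition, we construct an estimator that infers the law of unobserved regeneration cycles from episodes of logarithmic length. Third, we prove a matching lower bound, both for evaluation and for off-policy optimization. In particular, the $O(1/n)$ rate required by the earlier template is unattainable for long-run exponential utility over this class, however small $\lambda\ne0$ is.

**Related work.** In Fei et al. (2020), the authors prove that tabular learning with exponential utility has a cost exponential in the horizon, and Essakine and Vernade (2026) give tight bounds for identifying the best policy. Neither work exploits mixing. In Naskar et al. (2026), the authors give finite-time bounds for a recursive discounted criterion in the tabular setting. For the long-run criterion, Borkar (2001) gives a tabular actor-critic algorithm, and Moharrami et al. (2022) give a policy gradient algorithm that uses returns to a recurrent state. Their guarantees are asymptotic. In contrast, ours are non-asymptotic, and no state needs to be seen twice.

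In Hu and Wager (2023), the authors find the minimax rate for off-policy estimation of the *mean* reward under mixing, using importance weights over short windows. We use their weighting, and our exponent tends to theirs as $\lambda\to0$. In a non-RL context, Duffield et al. (1995) and Rohwer et al. (2015) study sample and block averages for estimating cumulant generating functions. To our knowledge, the minimax rate for this problem under Doeblin's condition was not known.

Several of our tools are classical. Small-risk conditions appear in Di Masi and Stettner (1999), and the positive half of Theorem 1 adapts a stability argument of Del Moral and Guionnet (2001). Regeneration and the associated equation for the growth rate come from Athreya and Ney (1978) and Ney and Nummelin (1987). Our two-state chain is the extremal chain of León and Perron (2004), who compare chains with equal means. We also use minimum Hellinger fitting (Beran, 1977), high-order derivative estimation (cf. Polyak and Tsybakov, 1990), and random relabeling of states (cf. Sekhari et al., 2021).

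Section 2 describes the problem, and Section 3 presents the algorithms. Section 4 states the main results, Section 5 gives applications, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

We consider an MDP with finite state and action spaces and an arbitrary initial distribution. The reward $r_t\in[0,1]$ and the next state $S_{t+1}$ have a joint law that depends on $(t,S_t,A_t)$. Discounting can therefore be absorbed into $r_t$. Let $R_H=\sum_{t<H}r_t$. The exponential utility per step of a policy $\pi$ is

$$\rho_H(\pi)=\frac1{\lambda H}\log\mathbb E^\pi\big[e^{\lambda R_H}\big]\in[0,1],\qquad \rho_\infty(\pi)=\lim_{H\to\infty}\rho_H(\pi).$$

The limit exists wherever we use it. The risk-averse case is $\lambda<0$. Replacing $(r_t,\lambda)$ by $(1-r_t,-\lambda)$ turns $\rho_H$ into $1-\rho_H$, and our arguments apply equally to maximization and minimization. Hence we take $\lambda>0$ throughout.

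The policies are $\{\pi_\theta(a|s):\theta\in\mathbb R^d\}$, and we write $\rho_H(\theta)=\rho_H(\pi_\theta)$. Data come from a behavior policy $b$.

**(A1)** The support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. On it, $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le G$.

**(A2)** $\pi_\theta(a|s)\le C\,b(a|s)$ for all $\theta,s,a$.

In the on-policy setting, $b$ is the current policy and $C=1$.

Fix $\eta\in(0,1)$, and call $\kappa=\log(1/\eta)$ the mixing rate. We use two forms of mixing.

**(A3)** There is $m\ge1$ such that, under every $\pi_\theta$ and for every $t$, the laws of $S_{t+m}$ given any two values of $S_t$ are within total variation distance $\eta^m$.

**(A4)** The MDP is time-homogeneous, $r_t$ and $S_{t+1}$ are independent given $(S_t,A_t)$, and the transition kernel satisfies $P(\cdot|s,a)\ge(1-\eta)\nu$ for some distribution $\nu$.

Uniform geometric ergodicity at any rate larger than $\kappa$ implies (A3). Assumption (A4) is Doeblin's condition, and it implies (A3) with $m=1$. It says that, after each step, the state is redrawn from $\nu$ with probability $1-\eta$. Otherwise it moves by the *residual kernel* $(P-(1-\eta)\nu)/\eta$. The learner knows $\eta$, but does not know $\nu$ and does not see when these restarts occur.

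We write $c$ for positive constants that depend only on $\lambda,\eta,m,C,G$ and may change between occurrences. The notation $\tilde O$ hides such constants and powers of logarithms.

## 3 Policy gradient template

Our algorithms have two components, risk estimation and gradient estimation. We describe risk estimation for a fixed policy $\pi$. Episodes are indexed by $i\le n$, and we put $\psi^i_t=\pi(A^i_t|S^i_t)/b(A^i_t|S^i_t)$.

### 3.1 The ratio estimator

Under (A3), we estimate the ratios $\mathbb E^\pi[e^{\lambda R_{t+1}}]/\mathbb E^\pi[e^{\lambda R_t}]$ one at a time. For a window length $L$, let $u=\max\{t-L,0\}$ and

$$w^i_t=\prod_{v=u}^{t}\psi^i_v\prod_{v=u}^{t-1}e^{\lambda r^i_v},\qquad \hat J_t=\frac{\sum_i w^i_te^{\lambda r^i_t}}{\sum_iw^i_t},\qquad\hat\rho_H=\frac1{\lambda H}\sum_{t<H}\log\hat J_t,\tag{1}$$

with $0/0=1$.

### 3.2 The renewal estimator

Under (A4), we first replace each reward $r$ by an independent bit with mean $(e^{\lambda r}-1)/(e^\lambda-1)$. This preserves (A4) and every $\rho_H(\pi)$. We may therefore assume that rewards are binary.

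An *array* is a family $X=(X_k(y))$ indexed by integers $0\le y\le k$. We write $\|X_k\|=\sum_y|X_k(y)|$. Convolution in both indices is denoted by $*$, and its unit by $1$. If $B_0=0$, then $(1-B)^{-1}=\sum_{j\ge0}B^{*j}$.

A *renewal pair* consists of nonnegative arrays $(F,B)$ with $F_0=B_0=0$ and

$$\|F_k\|=\eta^{k-1},\qquad\|B_k\|=(1-\eta)\eta^{k-1}\qquad(k\ge1).$$

Let $M_k$ be the law of $R_k$ under $\pi$ for $k\geq1$, and put $M_0=0$. Conditioning on the last restart before time $k$ gives

$$M=F+M*B.\tag{2}$$

In the above, $(F,B)$ is the renewal pair in which $F_k$ and $B_k$ are proportional to the law of $R_k$ under the residual kernel, started from the initial distribution and from $\nu$, respectively. For $z\ge0$, define

$$X[z,\gamma]=\sum_{k,y}e^{zy-\gamma k}X_k(y),\qquad g_B(z)=\inf\{\gamma>z-\kappa:\ B[z,\gamma]\le1\}.$$

Lemma 3 shows that $\rho_\infty(\pi)=g_B(\lambda)/\lambda$ when $\lambda<\kappa$.

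We fit (2) to the data. Take $n\ge2$ episodes of length $L=\lceil\log n/(\kappa-\lambda)\rceil$, and set

$$\hat M_k(y)=\frac1n\sum_{i=1}^n\mathbb 1\{R^i_k=y\}\prod_{t<k}\psi^i_t\quad(1\le k\le L),\qquad \hat M_0=0,$$

$$\operatorname{dist}(X,X')^2=\sum_{k=1}^LC^{-k}\sum_y\Big(\sqrt{X_k(y)}-\sqrt{X'_k(y)}\Big)^2.$$

Choose

$$(\hat F,\hat B)\in\operatorname*{arg\,min}_{\text{renewal pairs }(F',B')}\operatorname{dist}\big(\hat M,\ F'+\hat M*B'\big)^2.\tag{3}$$

This is a convex program in $O(L^2)$ variables. For $k>L$, we place the masses of $\hat F_k$ and $\hat B_k$ at $y=0$. The estimates are

$$\tilde M=\hat F*(1-\hat B)^{-1},\qquad\hat\rho_H=\frac1{\lambda H}\log\sum_ye^{\lambda y}\tilde M_H(y),\qquad\hat\rho_\infty=\frac{g_{\hat B}(\lambda)}\lambda.\tag{4}$$

### 3.3 Gradient estimation

With the ratio estimator, we use forward differences in each coordinate of $\theta$.

With the renewal estimator, we use the policies

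$$\pi_{\theta,j,\tau}(a|s)=\pi_\theta(a|s)\big(1+\tau\,\partial_j\log\pi_\theta(a|s)/G\big),\qquad|\tau|\le1.$$

We compute $\hat\rho_\infty(\pi_{\theta,j,\tau})$ at the nodes $\tau=L^{-1}\cos(\ell\pi/L)$, $0\le\ell\le L$, from the same episodes. We interpolate these values by a polynomial of degree at most $L$. The estimate of $\partial_j\rho_\infty(\theta)$ is $G$ times its derivative at zero.

**Algorithm 1.**

1. **Input:** $\theta_0$, an accuracy $\epsilon$, and a Lipschitz constant $L_\rho$ for $\nabla\rho$. Set $T=\lceil4L_\rho/\epsilon^2\rceil$.
2. For $t=0,\dots,T-1$, form a gradient estimate $\widehat\nabla_t$ at $\theta_t$, and set $\theta_{t+1}=\theta_t+\widehat\nabla_t/L_\rho$.
3. **Output:** a uniformly random element of $\theta_0,\dots,\theta_{T-1}$.

In the off-policy version for $\rho_\infty$, one data set serves all iterations. Appendix B.4 gives the details.

## 4 Main results

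**Definition 1.** Let $\epsilon\in(0,1/2]$. An estimate $\hat\rho$ is *$\epsilon$-accurate* if $\mathbb E|\hat\rho-\rho|^2\le\epsilon^2$. A random parameter $\hat\theta$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\rho(\hat\theta)\|^2\le\epsilon^2$.

### 4.1 The threshold

**Theorem 1.**

(i) Assume (A1)–(A3) and $\lambda<\kappa$. For every finite $H$, estimator (1) with a suitable $L$ is $\epsilon$-accurate from $(c/\epsilon)^c$ episodes. Algorithm 1 finds an $\epsilon$-stationary point of $\rho_H$ from $(cdH/\epsilon)^c$ episodes. Both statements hold on-policy and off-policy.

(ii) Let $\lambda\ge\kappa$, $H\ge2$ and $\epsilon\le1/(cH^2)$. There are two MDPs with $H+1$ states satisfying (A4), and a policy class with $d=1$ and $G=2$, on which each of these two tasks needs at least $e^{\kappa(H-1)}/2$ episodes, whatever policies collect them. If $\lambda>\kappa$ and $\epsilon\le1/c$, no finite number of transitions suffices for either task for $\rho_\infty$ uniformly over (A4).

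### 4.2 The optimal exponent

Consider the two-state chain that draws a Bernoulli$(q)$ bit at each restart, and pays that bit at every step until the next restart. The growth factor $\Lambda_q(z)$ associated with $\mathbb E[e^{zR_H}]$ is the larger root of

$$\Lambda^2-\big[\eta(1+e^z)+(1-\eta)(1-q+qe^z)\big]\Lambda+\eta e^z=0.$$

For $\lambda<\kappa$, define $p^*=p^*(\lambda,\eta,C)$ as the unique solution $p\ge2$ of

$$\max_{0\le q\le1}\ \log\frac{\Lambda_q(p\lambda)}{\Lambda_q(\lambda)^p}+\log C=(p-2)\kappa.\tag{5}$$

We first give a bound that adapts to the MDP, and then specialize it to the worst case.

**Proposition 1.** Assume (A4) and $\lambda<\kappa$. Let $\pi$ be a stationary policy with $\prod_{t<k}\psi_t\le eC^k$ for $k\le L$, and let $g=g_B$ for the pair in (2). If $p\ge2$ satisfies

$$g(p\lambda)-pg(\lambda)+\log C\le(p-2)\kappa,\tag{6}$$

then estimator (4), which does not depend on $p$, satisfies

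$$\Big(\mathbb E\sup_{1\le H\le\infty}|\hat\rho_H-\rho_H|^2\Big)^{1/2}\le c\,L^3n^{-1/p}.$$

**Theorem 2 (upper bound).** Assume (A1), (A2), (A4) and $\lambda<\kappa$.

(i) Estimator (4) is $\epsilon$-accurate for all $H\le\infty$ from $\tilde O(\epsilon^{-p^*})$ transitions.

(ii) Off-policy, Algorithm 1 finds an $\epsilon$-stationary point of $\rho_\infty$ from $\tilde O(d^{1+p^*/2}\epsilon^{-p^*})$ transitions in total.

(iii) On-policy, it does so from $\tilde O(d^{p^*/2}\epsilon^{-2-p^*})$ transitions, where $p^*=p^*(\lambda,\eta,1)$.

**Theorem 3 (lower bound).** Let $0<\lambda<\kappa$, $C\ge1$ and $\epsilon\le1/c$. Consider algorithms that observe the states, actions and rewards of the behavior policy, and may begin a new episode at any time.

(i) Suppose an algorithm is $\epsilon$-accurate for $\rho_\infty(\pi)$ whenever (A4) holds and $\pi\le Cb$. Then it needs at least

$$\frac{\epsilon^{-p^*}}{c\,\log^{2p^*+3}(1/\epsilon)}$$

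transitions.

(ii) If $C>1$, the same number is needed under (A1), (A2) and (A4) to find an $\epsilon$-stationary point of $\rho_\infty$, or a policy with expected suboptimality at most $\epsilon$ in its class. This holds already for $d=1$ and $G=2$.

**Remark 1.** Lemma 4 gives

$$p^*>2+\frac{\log C}\kappa,\qquad\frac{\kappa+\log C}{\kappa-\lambda}\le p^*\le1+\frac{\kappa+\log C}{\kappa-\lambda}.$$

The number $2+(\log C)/\kappa$ is the exponent of Hu and Wager (2023) for the mean. Thus every nonzero risk parameter makes the problem polynomially harder.

**Remark 2.** The exponent simplifies for slow mixing. Let $C=1$ and $\kappa\to0$, with $x=\lambda/\kappa$ fixed. Then

$$\kappa^{-1}\log\Lambda_q(\kappa z)\to\tfrac12\Big(z-1+\sqrt{(1-z)^2+4qz}\Big),$$

and the limiting maximizer in (5) is $q=\max\{0,(2-(p+1)x)/4\}$. For $x\ge2-\sqrt2$, this gives $p^*\to1/(1-x)$. For smaller $x$, the limit is the root in $(2,1+\sqrt2)$ of $p(p-1)^2x^2=4(p-2)$.

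**Remark 3.** The MDPs in Theorem 3 have a number of states polynomial in $1/\epsilon$. The theorem concerns guarantees that are uniform in the number of states, and it does not exclude faster rates for small models.

## 5 Applications

Throughout this section, we assume (A4) and $\lambda<\kappa$, and all target policies satisfy $\pi\le Cb$.

### 5.1 Global optimization over a finite class

**Corollary 1.** For a finite class $\Pi$ of stationary policies, $\tilde O(\epsilon^{-p^*}\log|\Pi|)$ transitions suffice to select a policy with expected suboptimality at most $\epsilon$ for $\rho_\infty$. For $C>1$, the exponent is optimal.

*Proof.* For each policy, take the median of $O(\log(|\Pi|/\epsilon))$ independent $(\epsilon/8)$-accurate estimates, sharing the batches between policies. By Chebyshev's and Hoeffding's inequalities, all medians are within $\epsilon/4$ with probability at least $1-\epsilon/2$. Select the largest. The proof of Theorem 3(ii) also applies to the class $\{\pi_0,\pi_{\pi/2}\}$. ∎

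### 5.2 Exponentially rare events

Suppose that rewards are binary, so that $R_H$ counts events such as failures.

**Corollary 2.** From $\tilde O((H/\epsilon)^{p^*})$ transitions, with probability at least $0.9$ and simultaneously for all $x$,

$$\Big|\sum_{y\ge x}\tilde M_H(y)-\mathbb P^\pi(R_H\ge x)\Big|\le\epsilon\,e^{-\lambda x}\,\mathbb E^\pi[e^{\lambda R_H}].$$

*Proof.* By (11) in Appendix B and Markov's inequality, $H\xi\le\epsilon/c$ with probability at least $0.9$. Apply (12), Lemma 3(c) and $\mathbb 1\{y\ge x\}\le e^{\lambda(y-x)}$. ∎

The error is a small multiple of the Chernoff bound, which can be exponentially small in $H$.

### 5.3 Estimation from one trajectory

**Corollary 3.** The minimax length of a single trajectory needed for an $\epsilon$-accurate estimate of $\rho_\infty$ is $\tilde\Theta(\epsilon^{-p^*})$.

*Proof.* Take $n$ windows of length $L$, each preceded by a gap of $\lceil3\log n/\kappa\rceil$ steps. By (A4), their joint law is within total variation $n^{-2}$ of independent episodes started from the stationary distribution of $b$. The value $\rho_\infty=g_B(\lambda)/\lambda$ does not depend on the initial distribution, and the estimate lies in $[0,1]$. Apply Theorems 2(i) and 3(i). ∎

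## 6 Conclusions

We showed that model-free policy gradient for exponential utility has polynomial sample complexity exactly when the risk parameter is below the mixing rate. Under Doeblin's condition, we found the optimal exponent for evaluation and for off-policy optimization.

Two questions remain open. Under (A3) alone, the optimal exponent is finite and at least $p^*$, but we do not determine it. We also do not know whether the on-policy bound in Theorem 2(iii) is optimal.

## A Results for the threshold

### A.1 Two basic lemmas

**Lemma 1.** Let $\rho:\mathbb R^d\to[0,1]$ have an $L_\rho$-Lipschitz gradient. If $\mathbb E\|\widehat\nabla_t-\nabla\rho(\theta_t)\|^2\le\epsilon^2/2$ for all $t$, then the output of Algorithm 1 is $\epsilon$-stationary.

*Proof.* Smoothness gives

$$2L_\rho\big(\rho(\theta_{t+1})-\rho(\theta_t)\big)\ge\|\nabla\rho(\theta_t)\|^2-\|\widehat\nabla_t-\nabla\rho(\theta_t)\|^2.$$

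Average over $t<T$ and take expectations. ∎

Both lower bounds use the state-independent policies

$$\pi_\theta(j)=\tfrac14\big(1+\zeta\cos(\theta-j\pi/2)\big),\qquad j\in\{0,1,2,3\},\quad0<\zeta\le\tfrac12.\tag{7}$$

They satisfy (A1) with $G=2$, and $\sum_j\pi_\theta(j)\cos(j\pi/2-\sigma)=\frac\zeta2\cos(\theta-\sigma)$.

**Lemma 2.** Consider two MDPs, or two mixtures of MDPs, indexed by $\sigma\in\{0,\pi/2\}$. Suppose their objectives are $\Psi(\cos(\theta-\sigma))$ with $\Psi'\ge8\epsilon$, and the laws of the data are within total variation $1/2$. Then no algorithm achieves any of the following on both: an $\epsilon$-accurate estimate at $\theta=0$, an $\epsilon$-stationary point, or expected suboptimality at most $\epsilon$.

*Proof.* For every output, the two squared errors sum to at least $32\epsilon^2$, the two squared gradients to at least $64\epsilon^2$, and the two suboptimalities to at least $8(2-\sqrt2)\epsilon$. The output laws have common mass at least $1/2$. Hence one of the two expected losses is at least a quarter of the corresponding bound. ∎

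### A.2 Proof of Theorem 1(i)

Let $h_{u,t}(s)=\mathbb E^\pi[e^{\lambda(r_u+\dots+r_{t-1})}\mid S_u=s]$, and let $K_{u,t}=\max h_{u,t}/\min h_{u,t}$. Write $P_u$ for the $m$-step state kernel from time $u$. For $u+m\le t$,

$$P_uh_{u+m,t}\le h_{u,t}\le e^{\lambda m}P_uh_{u+m,t}.$$

By (A3), $K_{u,t}\le e^{\lambda m}(1+\eta^mK_{u+m,t})$. Also, $K_{u,t}\le e^{\lambda m}$ if $t-u<m$. Since $\eta e^\lambda<1$, induction gives

$$K_{u,t}\le K:=\frac{e^{\lambda m}}{1-(\eta e^\lambda)^m}.$$

Start at time $u$ from a distribution $\mu$, and reweight paths by $e^{\lambda(r_u+\dots+r_{t-1})}$. After normalization, the states form a Markov chain whose kernels do not depend on $\mu$. Its $m$-step kernel from time $v\le t-m$ is at least

$$\frac{P_v(s,s')h_{v+m,t}(s')}{h_{v,t}(s)}\ge\frac{P_v(s,s')}{e^{\lambda m}K}.$$

This kernel therefore contracts total variation by $\bar\eta=1-(1-\eta^m)/(e^{\lambda m}K)$. The ratio $J_t(\mu)=\mu h_{u,t+1}/\mu h_{u,t}$ is the mean of $h_{t,t+1}(S_t)\in[1,e^\lambda]$ under this chain. Hence

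$$|J_t(\mu)-J_t(\mu')|\le e^\lambda\bar\eta^{\lfloor(t-u)/m\rfloor}.$$

The true ratio $\mathbb E^\pi[e^{\lambda R_{t+1}}]/\mathbb E^\pi[e^{\lambda R_t}]$ equals $J_t(\mu')$, where $\mu'(s)\propto\mathbb E^\pi[e^{\lambda R_u}\mathbb 1\{S_u=s\}]$. Let $\mu$ be the law of $S_u$ under $b$. Note that $\mu=\mu'$ if $u=0$.

Let $\hat X$ and $\hat Y$ be the numerator and denominator of $\hat J_t$, each divided by $n$. Their means are $X=\mu h_{u,t+1}$ and $Y=\mu h_{u,t}\ge1$, and their variances are at most $(Ce^{2\lambda})^{L+1}/n$. Moreover, $\hat J_t\in[1,e^\lambda]$ and

$$(\hat J_t-J_t(\mu))Y=(\hat X-X)-\hat J_t(\hat Y-Y).$$

The logarithm is $1$-Lipschitz on $[1,\infty)$. Thus the root-mean-square error of (1) is at most

$$c\,\bar\eta^{L/m}+c\,(Ce^{2\lambda})^{L/2}n^{-1/2}.$$

The choice $L=\lfloor\log n/(2\log(Ce^{2\lambda}))\rfloor$ makes this at most $cn^{-1/c}$.

We turn to optimization. Under the reweighted law, the Hessian of $\log\mathbb E[e^{\lambda R_H}]$ is the mean of $\sum_t\nabla^2\log\pi_\theta$ plus the covariance of $\sum_t\nabla\log\pi_\theta$. We may therefore take $L_\rho=(G+HG^2)/\lambda$. Forward differences of $\delta$-accurate estimates, with step $2\sqrt{\delta/L_\rho}$, have mean-square error at most $4dL_\rho\delta$. Take $\delta\le\epsilon^2/(8dL_\rho)$, use fresh episodes for each estimate, and apply Lemma 1. ∎

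### A.3 Proof of Theorem 1(ii)

Use (7) with $\zeta=1/2$. The states are $0,1,\dots,k$, and episodes start at $1$. From $i\ge1$, the chain moves to $\min\{i+1,k\}$ with probability $\eta$, and otherwise to the absorbing state $0$. Thus (A4) holds.

The reward is $0$ in state $0$ and $1$ in states $1,\dots,k-1$. In state $k$, action $j$ pays a bit with mean $1-\delta+\delta\cos(j\pi/2-\sigma)$, where $\delta\in(0,1/2]$ is a constant. In that state,

$$x:=\mathbb E[e^{\lambda r}]=1+(e^\lambda-1)\big(1-\delta+\tfrac\delta4\cos(\theta-\sigma)\big).$$

The two models produce identical data until state $k$ is visited. For $n$ episodes, the total variation distance is at most $n\eta^{k-1}$.

For finite $H$, take $k=H$. Since $\eta e^\lambda\ge1$,

$$\mathbb E[e^{\lambda R_H}]=(1-\eta)\sum_{i=1}^{H-1}\eta^{i-1}e^{\lambda i}+(\eta e^\lambda)^{H-1}x\le He^\lambda(\eta e^\lambda)^{H-1}.$$

Hence $\partial\rho_H/\partial x\ge1/(cH^2)$, and Lemma 2 applies when $n\eta^{H-1}\le1/2$.

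If $\lambda>\kappa$, choose $\delta$ so that $\eta x>1$ for all $\theta$. Then $\rho_\infty=\lambda^{-1}\log(\eta x)$ for every $k$. Given any sample budget, take $k$ large and apply Lemma 2. ∎

## B Results for the renewal estimator

In this appendix, $0<\lambda<\kappa$.

### B.1 Renewal pairs

**Lemma 3.** Let $(F,B)$ be any renewal pair, $M=F*(1-B)^{-1}$ and $g=g_B$.

(a) We have $\max\{0,z-\kappa\}\le g(z)\le z$ and $B[z,g(z)]\le1$. The function $g$ is nondecreasing and $1$-Lipschitz.

(b) For all $z\ge0$,

$$\sum_ye^{zy-g(z)k}\big((1-B)^{-1}\big)_k(y)\le1,\qquad\sum_ye^{zy-g(z)k}M_k(y)\le k/\eta.$$

(c) We have $B[\lambda,g(\lambda)]=1$, and $1/c\le-\partial_\gamma B[\lambda,\gamma]\le c$ for $\gamma\in[0,\lambda]$. For $k\ge1$,

$$1/c\le\sum_ye^{\lambda y-g(\lambda)k}M_k(y)\le c.$$

*Proof.* (a) The array $B$ has total mass one and is supported on $0\le y\le k$. Hence $B[z,z]\le1$, and $B[z,\gamma]>1$ for $\gamma<0$. For $s\ge0$,

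$$B[z+s,\gamma+s]\le B[z,\gamma]\le B[z+s,\gamma].$$

These facts and monotone convergence give (a).

(b) Put $b_k=\sum_ye^{zy-g(z)k}B_k(y)$, and define $f_k$ from $F$ and $u_k$ from $(1-B)^{-1}$ in the same way. Since $\sum_kb_k\le1$, the number $u_k$ is the probability that a possibly terminating renewal process visits $k$. So $u_k\le1$. Also, $f_k\le\eta^{k-1}e^{(z-g(z))k}\le1/\eta$. The second sum in (b) equals $\sum_{j=1}^kf_ju_{k-j}$.

(c) For $\gamma\ge0$, the $k$th term of $B[\lambda,\gamma]$ is at most $c(\eta e^\lambda)^k$. For $\gamma\le\lambda$, the first term is at least $(1-\eta)e^{-\lambda}$. This gives the derivative bounds. Since $B[\lambda,0]\ge1\ge B[\lambda,\lambda]$, it also gives $B[\lambda,g(\lambda)]=1$.

With $z=\lambda$, we have $\sum_kf_k\le c$ and $f_1\ge e^{-\lambda}$. It remains to show that $u_k\ge1/c$. Let $\bar b_j=\sum_{i>j}b_i$. Conditioning on the last renewal gives $\sum_{j\le k}u_{k-j}\bar b_j=1$. Choose a constant $J$ with $\sum_{j>J}\bar b_j\le1/2$. Then $u_{k-j}\ge1/(2J+2)$ for some $j\le J$, and $u_k\ge b_1^ju_{k-j}\ge1/c$. ∎

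### B.2 Proof of Proposition 1

The pair $(F,B)$ need not be identifiable. We therefore control the array

$$\Delta=F*(1-\hat B)-\hat F*(1-B).$$

We bound it in two ways, and interpolate between the bounds.

*Total mass.* The definition of a renewal pair gives

$$\|\Delta_k\|\le2k\eta^{k-2}.\tag{8}$$

*Pointwise size.* The estimate $\hat M_k(y)$ is unbiased, with variance at most $eC^kM_k(y)/n$. Let $d_0=\operatorname{dist}(\hat M,M)$. The inequality $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x'$ gives $\mathbb E[d_0^2]\le cL^2/n$.

The function $(\sqrt x-\sqrt{x'})^2$ is convex and homogeneous of degree one, hence subadditive. Since $C\ge1$, the map $X\mapsto F'+X*B'$ does not increase $\operatorname{dist}$ for any renewal pair. By (2), $\operatorname{dist}(\hat M,F+\hat M*B)\le2d_0$, and the minimizer in (3) does at least as well. With $M'=\hat F+M*\hat B$, the triangle inequality gives $\operatorname{dist}(M,M')\le4d_0$.

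Let $V=(\sqrt M-\sqrt{M'})^2$ entrywise, and let $\bar V=V*(1+B)$. Then

$$\|\bar V_k\|\le32C^kd_0^2\qquad(k\le L).\tag{9}$$

By (2), $\Delta=(M-M')*(1-B)$. Entrywise,

$$|\Delta|\overset{(a)}\le\big(2\sqrt{MV}+V\big)*(1+B)\overset{(b)}\le2\sqrt{2M\bar V}+\bar V\le4\max\big\{\sqrt{M\bar V},\bar V\big\}.\tag{10}$$

In the above, step (a) uses $|M-M'|\le\sqrt V(2\sqrt M+\sqrt V)$. Step (b) uses the Cauchy–Schwarz inequality and $M*(1+B)\le2M$.

*Interpolation.* Write $g_1=g(\lambda)$, $W_k(y)=e^{\lambda y-g_1k}$ and $\xi=\sum_{k,y}W_k(y)|\Delta_k(y)|$. Fix $k\le L$.

First sum over those $y$ with $\bar V_k(y)\le M_k(y)$. There $\Delta^2\le16M\bar V$, so

$$\begin{aligned}\sum W_k|\Delta_k|&\overset{(a)}\le c\Big(\sum_yW_k^pM_k\Big)^{1/p}\|\bar V_k\|^{1/p}\|\Delta_k\|^{1-2/p}\\&\overset{(b)}\le ck\,d_0^{2/p}\exp\Big(\frac kp\big[g(p\lambda)-pg_1+\log C-(p-2)\kappa\big]\Big)\overset{(c)}\le ck\,d_0^{2/p}.\end{aligned}$$

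Step (a) is Hölder's inequality. Step (b) uses Lemma 3(b), (8) and (9). Step (c) uses (6).

For the remaining $y$, we have $|\Delta|\le4\bar V$. Their contribution is at most

$$e^{(\lambda-g_1)k}\big(4\|\bar V_k\|\big)^{1/p}\|\Delta_k\|^{1-1/p}\le ck\,d_0^{2/p}\exp\Big(\frac kp\big[p\lambda-\kappa-pg_1+\log C-(p-2)\kappa\big]\Big).$$

This is again at most $ck\,d_0^{2/p}$, because $p\lambda-\kappa\le g(p\lambda)$.

By (8), the indices $k>L$ contribute at most $c\sum_{k>L}k(\eta e^\lambda)^k\le cL/n$. Since $p\ge2$, Jensen's inequality now gives

$$\big(\mathbb E[\xi^2]\big)^{1/2}\le cL^2(L^2/n)^{1/p}+cL/n\le cL^3n^{-1/p}.\tag{11}$$

*From $\Delta$ to the utility.* Let $\hat g=g_{\hat B}(\lambda)$. Since $B[\lambda,g_1]=1$,

$$\Delta[\lambda,g_1]=F[\lambda,g_1]\big(1-\hat B[\lambda,g_1]\big),\qquad F[\lambda,g_1]\ge e^{-\lambda}.$$

Lemma 3(c) for $\hat B$ gives $|\hat g-g_1|\le c\xi$. This settles $H=\infty$.

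For finite $H$, use $M-\tilde M=\Delta*(1-B)^{-1}*(1-\hat B)^{-1}$. Lemma 3(b) for both pairs gives

$$\sum_ye^{\lambda y-g_1H}|M_H(y)-\tilde M_H(y)|\le H\xi\,e^{cH\xi}.\tag{12}$$

Let $Z=\sum_ye^{\lambda y}M_H(y)$, and define $\tilde Z$ from $\tilde M_H$ in the same way.

If $H\xi\le1$, both numbers are at least $e^{g_1H}/c$ by Lemma 3(c). Then (12) gives $|\log Z-\log\tilde Z|\le cH\xi$.

If $H\xi>1$, Lemma 3(c) directly gives $|\log Z-\log\tilde Z|\le c+H|\hat g-g_1|\le cH\xi$.

Thus $\sup_H|\hat\rho_H-\rho_H|\le c\xi$, and (11) completes the proof. ∎

### B.3 The two-state chain is extremal

Let $B^q$ be the cycle array of the two-state chain, and put $g_q=g_{B^q}$. With $\Lambda=e^\gamma>\eta e^z$,

$$B^q[z,\gamma]=(1-\eta)\Big(\frac{1-q}{\Lambda-\eta}+\frac{qe^z}{\Lambda-\eta e^z}\Big).$$

For $q>0$, solving $B^q[z,\gamma]=1$ gives $g_q(z)=\log\Lambda_q(z)$. For $q=0$, both sides of this identity equal $\max\{0,z-\kappa\}$.

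**Lemma 4.** Equation (5) has a unique solution $p^*\ge2$, and it obeys the bounds in Remark 1. The maximum in (5) is strictly positive. Every array $B$ arising in (2) satisfies (6) with $p=p^*$.

*Proof.* For $0<q<1$ and $p>1$, strict Jensen's inequality gives

$$B^q[p\lambda,pg_q(\lambda)]>B^q[\lambda,g_q(\lambda)]^p=1.$$

Hence $g_q(p\lambda)>pg_q(\lambda)$, and the maximum is positive. By Lemma 3(a), the left side of (5) minus the right side is continuous in $p$, with slope at most $\lambda-\kappa<0$. This gives existence, uniqueness and $p^*>2+(\log C)/\kappa$. The maximum lies between $p\lambda-\kappa$ and $(p-1)\lambda$, which gives the other two bounds.

For the last claim, put $g=g_B$. It suffices to find $q$ with $g_q(\lambda)=g(\lambda)$ and $g(z)\le g_q(z)$ for all $z\ge\lambda$.

Let $\omega\in\{0,1\}^{\mathbb N}$ be the reward sequence under the residual kernel started from $\nu$. Put $\alpha_i=\eta e^{\lambda i-g(\lambda)}$ for $i\in\{0,1\}$, and define

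$$u(\omega)=\sum_{k\ge1}\prod_{t<k}\alpha_{\omega_t},\qquad\bar u(\omega)=\frac{u(\omega)-u(\mathbf 0)}{u(\mathbf 1)-u(\mathbf 0)}\in[0,1],$$

where $\mathbf 0$ and $\mathbf 1$ are the constant sequences. Then $B[\lambda,g(\lambda)]=\frac{1-\eta}\eta\mathbb E[u]$. In the two-state chain, $\omega=\mathbf 1$ with probability $q$, and $\omega=\mathbf 0$ otherwise. So the choice $q=\mathbb E[\bar u]$ gives $g_q(\lambda)=g(\lambda)$.

Suppose that $g(z)>g_q(z)$, and take $\gamma$ strictly between them. Define $\bar v$ like $\bar u$, with $\beta_i=\eta e^{zi-\gamma}$ in place of $\alpha_i$. Lemma 3(a) gives $\gamma>z-\kappa$ and $g(\lambda)\le\gamma\le g(\lambda)+z-\lambda$. Therefore $\beta_0\le\alpha_0$ and $\alpha_1\le\beta_1<1$.

Prepending a letter to $\omega$ gives

$$\bar u(0\omega)=\alpha_0\bar u(\omega),\qquad1-\bar u(1\omega)=\alpha_1(1-\bar u(\omega)),$$

and likewise for $\bar v$. It follows that $(\bar v-\bar u)(i\omega)\le\beta_i(\bar v-\bar u)(\omega)$ for both values of $i$. Iterating this inequality yields $\bar v\le\bar u$.

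Thus $\mathbb E[\bar v]\le q$, which means that $B[z,\gamma]\le B^q[z,\gamma]\le1$. This contradicts $\gamma<g(z)$. ∎

### B.4 Proof of Theorem 2

Part (i) follows from Proposition 1 and Lemma 4.

*Smoothness.* The number $\lambda\rho_\infty(\theta)$ is the root in $\gamma$ of

$$B_\theta[\lambda,\gamma]=\sum_{k\ge1}(1-\eta)\eta^{k-1}e^{-\gamma k}\,\bar{\mathbb E}_\theta[e^{\lambda R_k}]=1,$$

where $\bar{\mathbb E}_\theta$ refers to the residual kernel started from $\nu$. By (A1), the first and second derivatives of the $k$th term in $(\theta,\gamma)$ are at most $ck^2(\eta e^\lambda)^k$ for $\gamma\ge0$. Implicit differentiation and Lemma 3(c) show that the gradient and Hessian of $\rho_\infty$ are bounded by a constant $L_\rho$.

*Gradient error.* Passing to $\pi_{\theta,j,\tau}$ inserts the factor $\prod_{t<k}(1+\tau\,\partial_j\log\pi_\theta(A_t|S_t)/G)$ into the expectation. The resulting series is holomorphic and bounded by $c$ for complex $\tau,\gamma$ with

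$$|\tau|<(\kappa-\lambda)/4,\qquad|\gamma-\lambda\rho_\infty(\theta)|<(\kappa-\lambda)/4.$$

Its $\gamma$-derivative at the center has modulus at least $1/c$. By the holomorphic implicit function theorem, $f(\tau)=\rho_\infty(\pi_{\theta,j,\tau})$ extends to a disc of radius $1/c$, on which $|f|\le c$. Implicit differentiation gives $Gf'(0)=\partial_j\rho_\infty(\theta)$.

Once $n$ exceeds a constant, $f$ differs on $[-1/L,1/L]$ from its Taylor polynomial of degree $L$ by at most $c(c/L)^L\le c/n$. The derivative of the interpolant at zero is a linear combination of the node values, and it is exact for polynomials of degree $L$. The absolute values of its coefficients sum to at most $cL^3$, by Bernstein's inequality and the Lebesgue bound for Chebyshev nodes.

At each node, the importance weights are at most $C^k(1+1/L)^k\le eC^k$. Proposition 1 and Lemma 4 therefore bound the root-mean-square error of each coordinate by $cL^6n^{-1/p^*}$. Choose $n=\tilde O((\sqrt d/\epsilon)^{p^*})$ to make this at most $\epsilon/(8\sqrt d)$.

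*Part (iii).* Draw $n$ fresh episodes from $\pi_{\theta_t}$ in each iteration, and apply Lemma 1.

*Part (ii).* Project every gradient estimate onto the ball of radius $L_\rho$. The iterates then stay within distance $T$ of $\theta_0$. Cover this region by a cubic grid with covering radius $\epsilon/(4L_\rho)$. The grid has at most $(cd/\epsilon)^{3d}$ points.

Draw $O(d\log(cd/\epsilon))$ batches of $n$ episodes once. At each iterate, use the coordinatewise median of the batch estimates at the nearest grid point. By Chebyshev's inequality, Hoeffding's inequality and a union bound, the errors at all grid points are at most $\epsilon/4$, except with probability $\epsilon^2/(16L_\rho^2)$.

Outside this exceptional event, the error at every iterate is at most $\epsilon/2$. It is always at most $2L_\rho$. Its mean square is thus at most $\epsilon^2/2$, and Lemma 1 applies. ∎

## C Proof of Theorem 3

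We place the unknown parameter at the end of a rare reward pattern. The extremal two-state chain produces the same pattern by chance, which makes the informative occurrences hard to recognize.

### C.1 The patterns

Put $p=p^*$, and let $q$ attain the maximum in (5). Write $\gamma_1=g_q(\lambda)$ and $\gamma_2=g_q(p\lambda)$. The maximum is positive, so there are two cases: either $0<q<1$, or $q=0$ and $\gamma_2=p\lambda-\kappa$.

For a binary word $w$ with length $|w|$ and sum $y(w)$, let

$$\Gamma(w)=\eta^{|w|}e^{\lambda y(w)-\gamma_1|w|}.$$

Equation (5) gives

$$\Gamma(w)^p=\eta^{2|w|}C^{-|w|}e^{p\lambda y(w)-\gamma_2|w|}.\tag{13}$$

Appending a letter multiplies $\Gamma$ by a factor in $[\eta e^{-\lambda},\eta e^\lambda]\subset(0,1)$. Fix a small $\delta>0$, and let $\mathcal W$ be the set of words at which $\Gamma$ first falls to $\delta$ or below. For $w\in\mathcal W$,

$$\delta/c\le\Gamma(w)\le\delta,\qquad|w|<K:=\Big\lceil\frac{\log(1/\delta)}{\kappa-\lambda}\Big\rceil+4.$$

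Let $P_0(w)$ be the probability that the rewards of the two-state chain begin with $w$. If $0<q<1$, define a distribution on $\mathcal W$ by

$$Q(w)=P_0(w)e^{p\lambda y(w)-\gamma_2|w|}/\Xi.$$

We claim that the normalizing constant satisfies $\Xi\ge1/c$. Multiply row $s\in\{0,1\}$ of the chain's transition matrix by $e^{p\lambda s}$. The resulting positive matrix has Perron root $e^{\gamma_2}$ and a positive right eigenvector $h$. Thus $e^{p\lambda R_t-\gamma_2t}h(S_t)$ is a martingale. Stopping it when the rewards form a word of $\mathcal W$ gives $\Xi\ge\min h/\max h$.

If $q=0$, let $Q$ be the point mass at the all-ones word in $\mathcal W$.

### C.2 The MDPs

Actions are pairs $(a,j)\in\{0,1\}\times\{0,1,2,3\}$. The policy $\pi_\theta$ takes $a=1$ and draws $j$ from (7) with $\zeta=1/K$.

The behavior policy draws $j$ as $\pi_0$ does, and independently takes $a=1$ with probability $\beta$. For part (i), the target is $\pi_0$ and $\beta=1/C$. For part (ii), $\beta=(1+\zeta)/((1-\zeta)C)$, which is at most one for small $\delta$. The required overlap holds in both cases, and $\beta^k\le cC^{-k}$ for $k\le K$.

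A draw from $\nu$ begins an *excursion*, which lasts until the next draw from $\nu$. There are three types.

- **Background**, with probability $1-2/K$. Draw a Bernoulli$(q)$ bit and pay it at every step. After each step, end with probability $1-\eta$.
- **Coin**, with probability $1/K$. Pay one fair bit and end.
- **Pattern**, with probability $1/K$. Draw $w\sim Q$ and pay its letters in order. After each letter, end with probability $1-\eta$ if $a=1$, and with probability one if $a=0$. If the excursion survives all the letters, take one more step, pay a bit with mean $\frac12+\frac14\cos(j\pi/2-\sigma)$, and end.

Episodes start from $\nu$. For each $\sigma\in[0,\pi/2]$, this defines a finite MDP satisfying (A4).

### C.3 Separation of the utilities

Under $\pi_\theta$, the last bit of a completed pattern has mean $x=\frac12+\frac\zeta8\cos(\theta-\sigma)$. The array $B$ in (2) depends on $(\theta,\sigma)$ only through $x$.

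Background states are absorbing under the residual kernel. Hence $|B[\lambda,\gamma]-B^q[\lambda,\gamma]|\le c/K$ for $\gamma\in[0,\lambda]$. By Lemma 3(c), the root $g=g_B(\lambda)$ satisfies $|g-\gamma_1|\le c/K$.

The quantity $B[\lambda,\gamma]$ is a power series in $1+(e^\lambda-1)x$ with nonnegative coefficients. Keeping only the cycles that consist of one completed pattern, we obtain

$$\partial_xB[\lambda,\gamma]\big|_{\gamma=g}\ge\frac{(1-\eta)(e^\lambda-1)}K\sum_wQ(w)\eta^{|w|}e^{\lambda y(w)-g(|w|+1)}\ge\frac\delta{cK}.$$

The last step uses $|w|<K$ and $\Gamma(w)\ge\delta/c$. Since $|\partial_\gamma B[\lambda,\gamma]|\le c$, implicit differentiation gives

$$\rho_\infty(\theta)=\Psi(\cos(\theta-\sigma)),\qquad\Psi'\ge\frac\delta{cK^2}.\tag{14}$$

### C.4 Information in actions and rewards

We first suppose that states are hidden. A *record* is a finite sequence of action-reward pairs. We multiply measures on records by concatenation, and a dot denotes the derivative in $\sigma$. Let $f_\sigma$ be the law of the record of one excursion under $b$, and put

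$$U=\sum_{i\ge0}(1-1/K)^if_\sigma^{\,i}.$$

Excursion lengths have geometric tails. Hence $\sum_vU(v)=K$ and $\sum_v|v|^2U(v)\le cK^3$.

**Lemma 5.** For every $\sigma$, we have $\sum_v\dot U(v)^2/U(v)\le cK^4\delta^p$.

*Proof.* We first show that

$$\chi:=\sum_v\dot f_\sigma(v)^2/U(v)\le c\,\delta^p.$$

The derivative $\dot f_\sigma(v)$ vanishes unless $v$ consists of a word $w\in\mathcal W$, paid with $a=1$ throughout, followed by one more step. Let $b(v)$ be the probability of the actions in $v$. For such a record,

$$|\dot f_\sigma(v)|\le\frac{Q(w)\eta^{|w|}b(v)}{4K}.$$

For a fixed $w$, the values $b(v)$ sum to $2\beta^{|w|}\le cC^{-|w|}$.

Suppose $0<q<1$. The same record arises when background excursions pay $w$, end immediately afterwards, and are followed by a coin excursion. This uses at most $K$ excursions. Therefore

$$U(v)\ge(1-1/K)^K(1-2/K)^KP_0(w)\frac{1-\eta}{2K}\,b(v)\ge\frac{P_0(w)b(v)}{cK}.$$

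By the definition of $Q$, the bound $\Xi\ge1/c$ and (13),

$$\chi\le c\sum_w\frac{Q(w)^2}{P_0(w)}\eta^{2|w|}C^{-|w|}\le c\sum_wQ(w)\Gamma(w)^p\le c\,\delta^p.$$

If $q=0$, use instead $U(v)\ge(1-1/K)f_\sigma(v)\ge\eta^{|w|}b(v)/(cK)$. Then (13) gives $\chi\le c\,\eta^{|w|}C^{-|w|}=c\,\Gamma(w)^p\le c\,\delta^p$.

Next, $\dot U=(1-1/K)\,U\dot f_\sigma U$. The Cauchy–Schwarz inequality gives

$$\dot U(v)^2\le(U^3)(v)\sum_{v=v_1v_2v_3}U(v_1)\frac{\dot f_\sigma(v_2)^2}{U(v_2)}U(v_3).$$

We have $U^3=\sum_i\binom{i+2}2(1-1/K)^if_\sigma^{\,i}$, and a record $v$ contains at most $|v|$ excursions. Hence $(U^3)(v)\le(|v|+1)^2U(v)$. Since $|v_2|\le K$,

$$\sum_v\frac{\dot U(v)^2}{U(v)}\le\chi\sum_{v_1,v_3}(|v_1|+|v_3|+K+1)^2U(v_1)U(v_3)\le cK^4\delta^p.\qquad∎$$

Let $m_\sigma$ be the restriction of $U$ to nonempty records, divided by $K-1$. It is the law of a block made of a geometric number of excursions. Its support does not depend on $\sigma$, and by Lemma 5 its Fisher information is at most $cK^3\delta^p$. Integrating over $\sigma$ gives

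$$\sum_v\Big(\sqrt{m_0(v)}-\sqrt{m_{\pi/2}(v)}\Big)^2\le cK^3\delta^p.$$

An experiment with $N$ transitions can be simulated from $N$ independent blocks. We concatenate blocks within an episode, and discard the rest of the current block when a new episode begins. The total variation distance between the two experiments is therefore at most $(cNK^3\delta^p)^{1/2}$. This is at most $1/4$ when

$$N\le\frac{\delta^{-p}}{cK^3}.\tag{15}$$

### C.5 Observed states

Replace each state $s$ by $(I,\Pi_I(s))$. Here $I$ is uniform on $\{1,\dots,16N^2\}$ and is redrawn at every step, while $\Pi_1,\Pi_2,\dots$ are fixed permutations of the original states. Every choice of permutations gives a fully observed MDP that satisfies (A4). It also satisfies (14), because the policies ignore the state.

Choose the permutations independently and uniformly. Until an index repeats, the observed states are independent and uniform, and independent of the actions and rewards. At most $2N$ states are observed, so a repeat has probability at most $1/8$. Under (15), the two mixtures of MDPs are thus within total variation $1/4+1/8+1/8=1/2$.

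Finally, take $\delta=c\,\epsilon\log^2(1/\epsilon)$, with $c$ large enough that (14) gives $\Psi'\ge8\epsilon$. Lemma 2 shows that all three tasks are impossible under (15). Since $K\le c\log(1/\epsilon)$, this proves Theorem 3. ∎
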